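\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{Comment}{Comment}
\DeclareMathOperator{\cost}{cost}

\title{A Short Proof of the Hardness of the\\ Geometric Median Problem with Outliers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Geometric Median with outliers asks for $m$ of $n$ given points in $\mathbb R^d$, together with a center, such that the total Euclidean distance from these points to the center is as small as possible.
Shenmaier proved that, when $d$ is part of the input, the problem is strongly NP-hard, has no FPTAS unless P$=$NP, and is W[1]-hard for the parameter~$m$.
Most of that proof is spent on locating the geometric median with high precision.
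We prove the same theorem without locating the median.
Our instance consists of the rows of $n^3I-A$, where $A$ is the adjacency matrix of an $n$-vertex graph, and its analysis amounts to two applications of the Cauchy--Schwarz inequality.
The same instance also gives Shenmaier's hardness results for two balanced $2$-clustering problems and for $\ell_\infty$ distances, again with the dimension as part of the input.
\end{abstract}

\section{Introduction}
This note gives an elementary proof that it is hard to find the best geometric median in high dimensions when a prescribed number of the input points may be discarded.

Throughout, $\|\cdot\|$ and $\langle\cdot\,,\cdot\rangle$ are the Euclidean norm and inner product.
The problem is the following.\medskip

\noindent\textbf{Geometric Median with outliers.}
The input is a set $X$ of $n$ points in $\mathbb R^d$ and a positive integer $m\le n$.
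Over all subsets $Y\subseteq X$ with $|Y|=m$ and all centers $c\in\mathbb R^d$, minimize
$$\cost(Y,c)=\sum_{x\in Y}\|x-c\|.$$

For $m=n$, this is the Fermat--Weber problem, which can be solved to high accuracy in nearly linear time~\cite{Cohen}.
For general $m$, high accuracy is attainable in polynomial time when $d$ is fixed, and there is a PTAS when it is not; see \cite[Section~1]{Shen} and the references there.
Shenmaier \cite[Theorem~1]{Shen} complemented these algorithms by proving, for non-fixed $d$, strong NP-hardness, the absence of an FPTAS unless P$=$NP, and W[1]-hardness in~$m$.

That proof is the only earlier one we know of.
It represents each vertex of a graph by a signed incidence vector, padded with loops, and appends a large private coordinate.
The cost of a subset is then evaluated by Taylor expansion.
This requires the median of the subset to be extremely close to its mean, which is shown first roughly and then sharply, in four lemmas and three auxiliary properties \cite[Section~2.2]{Shen}.\medskip

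\noindent\textbf{Related problems.}
The lack of a formula for the median also complicates hardness proofs for Euclidean $k$-Median.
Bhattacharya, Goyal, and Jaiswal \cite[Lemma~9]{BGJ} use the fact that the median cost of a regular simplex can be computed by symmetry.
Karthik and Minzer \cite[Sections~2.4 and~6]{KM} pass from $k$-Means to $k$-Median by appending large private coordinates, and they too analyze the result by Taylor expansion.

On the other hand, the Fermat--Weber problem has a classical dual; see Kuhn~\cite{Kuhn} and, for general norms, Kaplan and Yang~\cite{KY}.
In it, any family of unit vectors with zero sum, one for each point, certifies a lower bound on the cost.\medskip

\noindent\textbf{Our contributions.}
We reprove Shenmaier's theorem in full (Theorem~\ref{main}).
From \cite{Shen} we keep the reduction from Independent Set, the large coordinate for each vertex, and the aim of making the cost of a subset count its induced edges.
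Our lower bound on the cost is the easy direction of the duality just mentioned, proved in one line below.
The new step is to record the edges in the vertex coordinates themselves, with no coordinates of their own.
After this change, the optimal center and the dual certificate of a regular simplex are accurate enough as they stand.
The only outside facts used for Theorem~\ref{main} are that deciding whether a graph has an independent set of size $m$ is NP-hard~\cite{GJ} and is W[1]-hard for the parameter~$m$~\cite{DF}.

The same point set recovers the other hardness results of~\cite{Shen}.
They concern the following three problems.\medskip

\noindent\textbf{Equal-Size Geometric $2$-Median.}
For a set $X\subset\mathbb R^d$ of even size, minimize $\cost(Y,c)+\cost(Y',c')$ over all partitions of $X$ into parts $Y,Y'$ with $|Y|=|Y'|$ and all $c,c'\in\mathbb R^d$.\medskip

\noindent\textbf{Balanced Geometric $2$-Median.}
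For a finite set $X\subset\mathbb R^d$, minimize $|Y|\cost(Y,c)+|Y'|\cost(Y',c')$ over all partitions of $X$ into parts $Y,Y'$ and all $c,c'\in\mathbb R^d$.\medskip

\noindent\textbf{$\ell_\infty$-Median with outliers.}
This is Geometric Median with outliers in which $\|\cdot\|_\infty$ replaces $\|\cdot\|$.

\section{Hardness of the Euclidean problem}
We describe the instance, estimate the cost of each of its subsets in one lemma, and deduce the theorem.

\subsection{Reduction from Independent Set}
Let $G=(V,E)$ be a simple graph with $n\ge2$ vertices.
We work in $\mathbb R^V$, where $e_v$ is the basis vector of a vertex $v$, $a_v$ is the indicator vector of its set of neighbors, and $\mathbf 1_S$ is the indicator vector of $S\subseteq V$.
Put
$$M=n^3,\qquad x_v=Me_v-a_v,\qquad X=\{x_v\mid v\in V\}.$$
The points are distinct, since $v$ is the only positive coordinate of~$x_v$.
For $S\subseteq V$, write $X_S=\{x_v\mid v\in S\}$, and let $\ell_S$ be the number of edges with both ends in~$S$.\medskip

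\noindent\textbf{Idea of the reduction.}
The points $Me_v$, $v\in S$, form a regular simplex, and each edge inside $S$ pushes its two ends apart.
To bound the cost from above, we use the center of the simplex.
To bound it from below, we project each $x_v-c$ onto the direction leading from that center to $Me_v$.
These directions sum to zero, so the unknown point $c$ cancels.

\begin{lemma}\label{key}
Let $S\subseteq V$, $|S|=m\ge2$, and $r=\sqrt{m(m-1)}$. Then
$$Mr+\frac{2\ell_S}{r}\ \le\ \min_{c\in\mathbb R^V}\cost(X_S,c)\ \le\ Mr+\frac{2\ell_S+1/2}{r}.$$
\end{lemma}

\begin{proof}
For $v\in S$, put $z_v=me_v-\mathbf 1_S$. Then
$$\sum_{v\in S}z_v=0,\qquad \|z_v\|=r,\qquad \sum_{v\in S}\langle z_v,e_v\rangle=r^2,\qquad \sum_{v\in S}\langle z_v,a_v\rangle=-2\ell_S,$$
where the last equality holds because $-\langle z_v,a_v\rangle$ counts the neighbors of $v$ in~$S$.
For every center $c$, the Cauchy--Schwarz inequality gives the lower bound:
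\begin{equation}\label{dual}
r\cdot\cost(X_S,c)\ \ge\ \sum_{v\in S}\langle z_v,\,x_v-c\rangle\ =\ Mr^2+2\ell_S.
\end{equation}
For the upper bound, take $c=\frac Mm\mathbf 1_S$, so that $x_v-c=\frac Mm z_v-a_v$.
By Cauchy--Schwarz again,
$$\cost(X_S,c)^2\ \le\ m\sum_{v\in S}\Big\|\frac Mm z_v-a_v\Big\|^2\ =\ M^2r^2+4M\ell_S+m\sum_{v\in S}\|a_v\|^2.$$
The last term is at most $m^2n\le M$, so the right-hand side is at most $\big(Mr+(2\ell_S+1/2)/r\big)^2$.
\end{proof}

\begin{theorem}[Shenmaier]\label{main}
When the dimension is part of the input, Geometric Median with outliers is NP-hard in the strong sense, has no FPTAS unless $\mathrm P=\mathrm{NP}$, and is $\mathrm W[1]$-hard for the parameter~$m$.
\end{theorem}

\begin{proof}
Map an instance $(G,m)$ of Independent Set, where we may assume $2\le m\le n$, to $(X,m)$.
Put $r=\sqrt{m(m-1)}$ and $T=Mr+1/r$.
Since $1<r<m-1/2$, we have $T\le n^4$.
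By Lemma~\ref{key}, for every $m$-element set $S\subseteq V$:
\begin{itemize}
\item[(a)] if $S$ is independent, then $\cost(X_S,c)\le T$ for some $c$;
\item[(b)] if it is not, then $\cost(X_S,c)\ge T+1/r>T+1/m$ for every $c$.
\end{itemize}
Hence $G$ has an independent set of size $m$ if and only if the optimum is at most the rational number $\lceil mT\rceil/m$.
Its numerator is the least positive integer $b$ with $b^2r^2\ge m^2(Mr^2+1)^2$, so it is found in polynomial time by integer arithmetic.
The coordinates and the numbers $b$ and $m$ are integers of absolute value at most $n^5$, which proves strong NP-hardness.
The reduction preserves $m$, which proves W[1]-hardness.

Finally, suppose there is an FPTAS, and run it with $\varepsilon=n^{-5}$.
If $G$ has an independent set of size $m$, then by~(a) the scheme returns a solution $(X_S,c)$ of cost at most $T+\varepsilon T\le T+1/m$, and by~(b) the set $S$ is independent.
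Testing the returned set for independence therefore decides Independent Set in polynomial time.
\end{proof}

\begin{Comment}
The placement of the edges is what shortens the proof.
In \cite{Shen}, they displace the simplex orthogonally to all the vectors $z_v$, so the sum in~\eqref{dual} would not detect them.
Their effect on the cost is of second order and tends to zero as $M$ grows.
Here each induced edge adds $2/r$ to the lower bound, whatever the value of $M$, and all second-order effects fit into the slack of Lemma~\ref{key}.
In particular, there is no need to equalize the degrees.
\end{Comment}

\subsection*{Balanced clustering with two centers}
Lemma~\ref{key} applies to both parts of a partition, which gives the following.

\begin{corollary}
When the dimension is part of the input, Equal-Size and Balanced Geometric $2$-Median are NP-hard and have no FPTAS unless $\mathrm P=\mathrm{NP}$.
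\end{corollary}

\begin{proof}
Let $n=2m\ge4$, and let $k$ be an integer with $0\le k\le|E|$.
Call a partition of $V$ into parts $S,S'$ \emph{good} if $|S|=|S'|=m$ and $\ell_S+\ell_{S'}\le k$.
It is NP-hard to decide whether a good partition exists.
Indeed, Max Cut in simple graphs is NP-hard~\cite{GJ}, and after adding $m$ isolated vertices to an $m$-vertex graph, every cut extends to a bisection.

Put $r=\sqrt{m(m-1)}$ and $T=2Mr+(2k+1)/r$.
By Lemma~\ref{key}, with optimal centers, the Equal-Size objective on $X$ is at most $T$ for a good partition and at least $T+1/r$ for any other bisection.

On bisections, the Balanced objective is $m$ times the Equal-Size one.
It is thus at most $mT$ for a good partition and more than $mT+1$ for any other bisection.
To exclude unequal parts, we use
$$s\sqrt{s(s-1)}\ \ge\ (s-1)(s+1/2)\qquad(s=0,1,2,\dots),$$
which is clear for $s=0$ and otherwise follows from $s^3-(s-1)(s+1/2)^2=(3s+1)/4$.
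By Lemma~\ref{key}, a part of size $s$ contributes at least $Ms\sqrt{s(s-1)}$; for $s\le1$ this is trivial.
So parts of sizes $m\pm t$ with $t\ge1$ together contribute at least
$$M(2m^2+2t^2-m-1)\ \ge\ M(2m^2-m)+n^3.$$
This also exceeds $mT+1$, because the bounds $r<m-1/2$, $m/r<2$, and $2k+1\le n^2$ give $mT\le M(2m^2-m)+2n^2$.

In both problems, good partitions are therefore separated from all others by a gap greater than $1/m$.
The thresholds $T$ and $mT$ are $O(n^5)$ and have explicit rational squares.
As in Theorem~\ref{main}, rounding the threshold up to a multiple of $1/m$ proves NP-hardness, and an FPTAS with $\varepsilon=1/(m\lceil mT\rceil)$ would find a good partition in polynomial time whenever one exists.
\end{proof}

\section{The case of the $\ell_\infty$ norm}
The equality in~\eqref{dual} does not involve the norm, so we keep the set $X$ and the vectors~$z_v$.
Let $|S|=m\ge2$.
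Since $\|z_v\|_1=2(m-1)$ and $\langle z,x\rangle\le\|z\|_1\|x\|_\infty$, every center $c$ satisfies
$$\sum_{v\in S}\|x_v-c\|_\infty\ \ge\ \frac{Mm(m-1)+2\ell_S}{2(m-1)}\ =\ \frac{Mm}{2}+\frac{\ell_S}{m-1}.$$
If $S$ is independent, take $c=\frac M2\mathbf 1_S$.
For $v\in S$, the coordinates of $x_v-c$ are $\pm M/2$ on $S$ and $0$ or $-1$ elsewhere, so the sum equals $Mm/2$.
Thus, with $T=Mm/2\le n^4$, independent sets have cost $T$ and all other $m$-element sets have cost greater than $T+1/m$.
The threshold $T$ is already rational, and the rest of the proof of Theorem~\ref{main} applies unchanged.
We obtain \cite[Theorem~2]{Shen}, whose original proof is also short but uses a separate instance.

\begin{theorem}[Shenmaier]
When the dimension is part of the input, $\ell_\infty$-Median with outliers is NP-hard in the strong sense, has no FPTAS unless $\mathrm P=\mathrm{NP}$, and is $\mathrm W[1]$-hard for the parameter~$m$.
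\end{theorem}

\end{document}
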